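# Robust BTL Ranking on Arbitrary Graphs: Recovery within a Logarithmic Factor of the Identifiability Threshold, and Nearly Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking in the Bradley-Terry-Luce (BTL) model when an adversary may insert, delete or alter a fraction $\gamma$ of the edges at every item. On Erdős-Rényi graphs the weights are identifiable up to $\gamma=1/4$, while the efficient algorithm of [Aga+20] needs $\gamma=O(\log(np)/\log n)$. The thesis [Oik22] asks why this gap appears, and what happens on other graphs.

We determine the worst-case size of the gap over all comparison graphs, up to lower-order factors and under standard complexity assumptions. Every connected graph $G$ on $n$ vertices has an explicit cut parameter $\gamma^*(G)$ which is, up to rounding, its identifiability threshold. We give a deterministic polynomial-time algorithm that recovers the weights whenever $\gamma\le\gamma^*(G)/(30\log n)$. For bounded weight ratios it needs polynomially many comparisons per edge.

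Conversely, consider graphs promised to satisfy $\gamma^*(G)\ge1/4$, with no sampling noise. No polynomial-time algorithm tolerates a positive constant corruption rate on all these graphs unless $\mathsf{NP}=\mathsf{RP}$. None tolerates the rate $(\log n)^{-1+\varepsilon}$, for any fixed $\varepsilon>0$, unless $\mathsf{NP}$ has randomized quasi-polynomial-time algorithms. The hard graphs are specially constructed and are not Erdős-Rényi graphs.

**Keywords.** Learning Theory, BTL Model, Adversarial Corruption, Random Walks, Computational Hardness

# Chapter 1. Introduction

## 1.1 Problem Formulation and Related Work

In the BTL model ([BT52]) each of $n$ items has a weight $w_i^*>0$, and item $j$ beats item $i$ with probability $w_j^*/(w_i^*+w_j^*)$. The pairs forming the edges of a comparison graph are compared $L$ times each. We want to estimate the weights after an adversary has tampered with a fraction $\gamma$ of the edges at every item.

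This contamination model is due to [Aga+20]. For an Erdős-Rényi graph $\mathcal G(n,p)$ with $p\ge c\log n/n$ and $c$ large, they show that identifiability ends at $\gamma=1/4$. Their efficient algorithm works for $\gamma=O(\log(np)/\log n)$. The thesis [Oik22] extends that algorithm to time-varying weights. It closes by asking for the reason behind this gap and for results on other graphs.

Real comparison graphs are shaped by leagues, geography and matchmaking, so we ask both questions at once: *on an arbitrary graph, how much of the corruption that can be tolerated in principle can be tolerated efficiently?*

**General comparison graphs.** Recent guarantees for general graphs include [HLX26] and [YM26]. The semi-random adversaries of [Yan+24] and [LMS26] influence which pairs are compared. In these works the outcomes themselves are truthful.

**Corrupted measurements.** The algorithm of [Aga+20] detects lies through inconsistent cycles, and its analysis uses the expansion of the random graph. The synchronization method of [LS22] needs edges to lie on enough clean short cycles. We assume neither property. Relatives of our cut parameter appear in graph partitioning as the degree ratio ([BDP20]), and per-vertex fault budgets are classical in reliable broadcast ([Koo04]).

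**Hardness under a uniqueness promise.** To separate identifiability from efficient recovery, the hard instances must themselves be identifiable. Hardness of fitting the best model to arbitrary data does not give this. Results of the required type have recently been obtained for lattice decoding ([HS25], [KL26]). Our instances may only use differences of two scores, with a separate budget at every vertex, and they need a different construction.

## 1.2 Our Contributions

Let $\gamma^*(G)$ be half the minimum, over all nontrivial cuts, of the largest fraction of a vertex's edges that cross the cut. Up to rounding, this is the identifiability threshold of $G$ (Proposition 3.1.3).

1. **An algorithm for every graph.** On any connected graph, a deterministic polynomial-time algorithm tolerates $\gamma\le\gamma^*(G)/(30\log n)$ (Theorem 3.3.1). It is exact when $L=\infty$. For bounded weight ratios and $L$ at least a large multiple of $\log n$, its entrywise logarithmic error is $O(n^2\sqrt{\log n/L})$ with high probability. It extends to time-varying weights (Corollary 3.3.2).

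2. **Nearly matching hardness.** Under the promise $\gamma^*(G)\ge1/4$, no polynomial-time algorithm tolerates the following rates (Theorem 4.2.1):
   - any positive constant, unless $\mathsf{NP}=\mathsf{RP}$;
   - $(\log n)^{-1+\varepsilon}$, unless $\mathsf{NP}$ has randomized quasi-polynomial-time algorithms;
   - $(\log\log n)^{11}/\log n$, unless $\mathsf{NP}$ has randomized subexponential-time algorithms.

Thus, if $\mathsf{NP}$ has no randomized quasi-polynomial-time algorithms, the efficiently tolerable rate on the class $\{\gamma^*\ge1/4\}$ is $(\log n)^{-1+o(1)}$. To improve substantially on a $1/\log n$ rate, an algorithm must use more about the graph than its identifiability.

We do not settle the gap on Erdős-Rényi graphs themselves. There [Aga+20] tolerates a rate larger than ours by a factor of order $\log(np)$, and has a better error bound.

## 1.3 Organization of the paper

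Chapter 2 collects the tools. Chapter 3 defines the threshold and analyzes the algorithm. Chapter 4 proves the hardness theorem. Chapter 5 lists open questions, and Appendix A contains an algebraic encoding of 3SAT.

**Notation.** Logarithms are natural and $[n]=\{1,\dots,n\}$. The degree of a vertex $v$ is $d(v)$. For a vertex set $S$, we write $d_S(v)$ for the number of edges at $v$ with exactly one endpoint in $S$. Starred degrees refer to the truthful graph.

# Chapter 2. Mathematical Tools

This chapter contains one entropy inequality and three published theorems.

## 2.1 Entropy

Let $H$ denote Shannon entropy. The *overlap* of two distributions $\mu,\nu$ on a finite set is $\sum_y\min\{\mu(y),\nu(y)\}$.

**Lemma 2.1.1.** *If $\mu$ and $\nu$ have overlap less than $1/16$, then*
$$H\Big(\frac{\mu+\nu}2\Big)\ge\frac{H(\mu)+H(\nu)}2+\frac{\log3}2 .$$

*Proof.* Toss a fair coin and sample from $\mu$ or $\nu$ accordingly. The mutual information between coin and sample is $H(\frac{\mu+\nu}2)-\frac12(H(\mu)+H(\nu))$. The best guess of the coin from the sample errs with probability equal to half the overlap. By Fano's inequality the information is at least $\log2-H(\frac1{32},\frac{31}{32})>0.55>\frac12\log3$. □

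## 2.2 Tools from Complexity Theory

A coordinate of a Boolean function is *sensitive* at an input if flipping it changes the value. It is *relevant* if it is sensitive at some input.

**Theorem 2.2.1** ([Sim83])**.** *For every $k$ there is $J(k)$ such that a Boolean function with at most $k$ sensitive coordinates at each input has at most $J(k)$ relevant coordinates.*

**Theorem 2.2.2** ([FS95]: Theorem 13)**.** *There is a constant $c_0$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge c_0\kappa$, and let $f:\mathbb F^u\to\mathbb F$. Suppose that univariate polynomials $f_{\xi,h}$ of degree at most $\kappa$ satisfy*
$$\mathbb P_{\xi,h\in\mathbb F^u,\ t\in\mathbb F}\,[f_{\xi,h}(t)\ne f(\xi+th)]=\delta\le1/16 .$$
*Then $f$ differs from some polynomial of total degree at most $\kappa$ on at most a $2\delta$ fraction of the points.*

**Theorem 2.2.3** ([VV86])**.** *A randomized polynomial-time procedure maps a 3CNF formula $\psi$ to a 3CNF formula $\varphi$ whose satisfying assignments restrict to satisfying assignments of $\psi$. If $\psi$ is satisfiable, then with probability at least $1/\mathrm{poly}(|\psi|)$ the formula $\varphi$ has exactly one satisfying assignment.*

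# Chapter 3. The Adversarial BTL Model on Arbitrary Graphs

We first find the identifiability threshold of a general graph. We then describe the Entropy Ranking Algorithm and show that it comes within a logarithmic factor of this threshold.

## 3.1 Problem Setup

**Preference Scores.** Let $\mathbf w^*\in\mathbb R_+^n$ with $n\ge3$. Put $\theta_i^*=\log w_i^*$, $b=w^*_{\max}/w^*_{\min}$ and $\boldsymbol\pi^*=\mathbf w^*/\|\mathbf w^*\|_1$.

**Pairwise Comparisons.** The truthful graph $G^*$ is any connected graph on $[n]$. On each edge, $y_{ij}=1-y_{ji}$ is the fraction of $L$ independent comparisons won by $j$. Its mean is $y^*_{ij}=w_j^*/(w_i^*+w_j^*)$. By $L=\infty$ we mean that $y_{ij}=y^*_{ij}$.

**Adversary.** The adversary sees the weights and all outcomes. It inserts edges with arbitrary values, deletes edges, and alters the values of existing edges. At each vertex $v$ it performs at most $\gamma d^*(v)$ operations, where $\gamma<1$. The resulting graph $G$ with its values is a *$\gamma$-contamination*. Its inserted and altered edges are called *corrupted*.

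**Goal.** We want to estimate $\boldsymbol\pi^*$ from the contaminated data alone.

**Definition 3.1.1.** For a graph $G$ without isolated vertices, let
$$\rho(G)=\min_{\emptyset\ne S\subsetneq[n]}\ \max_{v\in[n]}\frac{d_S(v)}{d(v)},\qquad\gamma^*(G)=\frac{\rho(G)}2 .$$

A single vertex with many crossing edges is enough to make a cut's value large. In particular, $\gamma^*(G)$ can be a constant when $G$ has very poor expansion.

**Lemma 3.1.2.** *In a $\gamma$-contamination $G$ of $G^*$, each vertex $v$ has at most $\gamma d(v)$ corrupted edges. Moreover, $\rho(G)\ge\rho(G^*)-\gamma$.*

*Proof.* Let $a_1,a_2,a_3$ count the inserted, deleted and altered edges at $v$. Then $d(v)=d^*(v)+a_1-a_2>0$ and
$$a_1+a_3\le\gamma d^*(v)-a_2\le\gamma d(v).$$
For the second claim write $\rho=\rho(G^*)$ and assume $\gamma\le\rho$. Given $S$, choose $v$ with $d_S^*(v)\ge\rho d^*(v)$. Then
$$d_S(v)\ge\rho d^*(v)-a_2\ge(\rho-\gamma)d^*(v)+a_1\ge(\rho-\gamma)d(v).\qquad\square$$

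**Proposition 3.1.3.** *Let $L=\infty$.*

1. *If $\gamma<\gamma^*(G^*)$, then a $\gamma$-contamination of $(G^*,\boldsymbol\pi^*)$ is never also a $\gamma$-contamination of a pair $(G',\boldsymbol\pi')$ with $\boldsymbol\pi'\ne\boldsymbol\pi^*$.*
2. *If $\gamma\ge\gamma^*(G^*)+1/(2d^*_{\min})$, then two different normalized weight vectors on $G^*$ have a common $\gamma$-contamination.*

*Proof.* Write $\rho=\rho(G^*)$.

(1) Suppose otherwise. Let $S$ be the proper nonempty set on which $\pi_i^*/\pi_i'$ is largest. Choose $v$ with $d_S^*(v)\ge\rho d^*(v)$, and define $a_1,a_2,a_3$ as above. At least $\rho d^*(v)-a_2-a_3$ crossing edges at $v$ are untouched. They are all corrupted from the point of view of $\boldsymbol\pi'$. By Lemma 3.1.2 their number is at most $\gamma d(v)\le\gamma d^*(v)+a_1$. Hence $\rho\le2\gamma$, a contradiction.

(2) Take a cut $S$ attaining $\rho$. Its edges form a bipartite graph. Split each vertex into copies of degree two and at most one copy of degree one. The result consists of paths and even cycles, which we colour alternately red and blue. Each vertex $v$ now has at most $(\rho d^*(v)+1)/2\le\gamma d^*(v)$ edges of each colour.

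The score vectors $\mathbf 0$ and $\mathbf 1_S$ give the same probabilities off the cut. Report the probabilities of the first on red edges and those of the second on blue edges. □

## 3.2 Entropy Ranking Algorithm

For each edge of $G$ let $z_{ij}=\log(y_{ij}/y_{ji})$, with $z_{ij}=0$ if $y_{ij}\in\{0,1\}$. On an uncorrupted edge this estimates $\theta_j^*-\theta_i^*$.

The algorithm gives every item a random walk that rarely uses a corrupted edge. Two items can be compared reliably if their walks often end at the same place. If an item cannot yet be compared with everyone, the items it can be compared with form a cut. We use this cut to build a new walk whose endpoint has larger entropy.

**Walks.** We build a layered directed graph with nodes $(x,r)$, where $x\in[n]$ and $r\ge0$. Arcs lead from one layer to the layer below. Each arc has a transition probability and a real label. The random walk from $(x,r)$ ends at some $(y,0)$, and $\mu_x^r$ denotes the law of $y$. The *length* of a path is the sum of its labels. Items $x,x'$ are *$r$-close* if $\mu_x^r$ and $\mu_{x'}^r$ have overlap at least $1/16$.

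**Comparing close items.** The probabilities with which the walk from $(x,r)$ uses the arcs form an acyclic unit flow. Flow decomposition gives a distribution on polynomially many paths with the same arc probabilities and the same endpoint law.

For $r$-close items $x,x'$, draw $y$ with probability proportional to $\min\{\mu_x^r(y),\mu_{x'}^r(y)\}$. Then draw independent paths $Q,Q'$ from the decompositions for $x$ and $x'$, conditioned on ending at $(y,0)$. Define
$$\Delta_r(x,x')=\text{the lower median of }\ \mathrm{length}(Q)-\mathrm{length}(Q').$$
This distribution has polynomial support, so its median can be computed deterministically.

**Algorithm 1: Entropy Ranking Algorithm.**

*Input:* The contaminated graph $G$ and its values $\mathbf y$.
*Output:* An estimate $\boldsymbol\pi$ of $\boldsymbol\pi^*$.

For $r=0,1,2,\dots$:

1. If some $x$ is $r$-close to every item, return the probability vector with $\pi_i\propto\exp\Delta_r(x,i)$.
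2. Otherwise do the following for every $x$. Let $S$ be the set of items $r$-close to $x$, and choose $v$ maximizing $d_S(v)/d(v)$. Give $(x,r+1)$ these arcs:
   - an arc to $(x,r)$ with probability $1/2$ and label $0$;
   - for each edge $\{a,a'\}$ at $v$ with $a\in S$ and $a'\notin S$, an arc to $(a',r)$ with probability $1/(2d_S(v))$ and label $\Delta_r(x,a)+z_{aa'}$.

In Step 2 we have $x\in S\ne[n]$, so $d_S(v)\ge\rho(G)d(v)$. The algorithm does not need to know $G^*$, $\gamma$, $b$ or $L$.

## 3.3 Main Result

**Theorem 3.3.1.** *Let $G^*$ be any connected graph on $n\ge3$ vertices, and suppose that*
$$\gamma\le\frac{\gamma^*(G^*)}{30\log n},\qquad\varepsilon_L:=\sqrt{\frac{6\log n}L}\le\frac1{4b}.$$
*Then Algorithm 1 runs in polynomial time. With probability at least $1-n^{-10}$, for every $\gamma$-contamination,*
$$\max_i\Big|\log\frac{\pi_i}{\pi_i^*}\Big|\le11\,b\,n^2\varepsilon_L .$$
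*For $L=\infty$ it returns $\boldsymbol\pi^*$ exactly.*

In the dynamic model of [KT21] and [Oik22], the weights vary over a time grid subject to $|y_{ij}^*(t)-y_{ij}^*(t')|\le M|t-t'|$.

**Corollary 3.3.2.** *Let $G^*_{t'}$, for integers $t'$ with $|t'-t|\le\delta$, be arbitrary fixed graphs whose union, with parallel edges retained, is a connected multigraph $G^*$. Suppose each is contaminated at rate at most $\gamma^*(G^*)/(30\log n)$. Put*
$$\varepsilon_L=M\delta+\sqrt{6\log(n(2\delta+1))/L},$$
*and assume $\varepsilon_L\le1/(4b(t))$. Then the error bound and the probability in Theorem 3.3.1 hold for estimating $\boldsymbol\pi^*(t)$ from the contaminated multigraph.*

This condition bounds the largest rate in the window, whereas [Oik22]: Theorem 6.3.2 bounds the sum of the rates.

The proof rests on two lemmas.

**Lemma 3.3.3.** *If $\rho(G)>0$, every round $r$ reached by the algorithm satisfies $3^r\le n^2$.*

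*Proof.* The law $\mu_x^{r+1}$ is an average of laws $(\mu_x^r+\mu_{a'}^r)/2$ in which $a'$ is not $r$-close to $x$. Concavity of entropy, Lemma 2.1.1 and induction give $H(\mu_x^r)\ge\frac r2\log3$ for every $x$. A distribution on $[n]$ has entropy at most $\log n$. □

**Lemma 3.3.4.** *Call an edge bad if $|z_{ij}-(\theta_j^*-\theta_i^*)|>\sigma$. Suppose that $\rho(G)>0$, that each vertex $v$ has at most $\gamma d(v)$ bad edges, and that $\gamma\le\rho(G)/(59\log n)$. Then in every round $r$, all $r$-close pairs satisfy*
$$|\Delta_r(x,x')-(\theta^*_{x'}-\theta^*_x)|\le(3^r-1)\sigma .$$

*Proof.* We use induction on $r$. For $r=0$ close items are equal, and the claim holds.

Call an arc bad if it was created from a bad edge. By induction, for $s<r$, any other arc from $(x,s+1)$ to $(a',s)$ has a label within $3^s\sigma$ of $\theta^*_{a'}-\theta^*_x$. So a path from $(x,r)$ to $(y,0)$ without bad arcs has length within $(3^r-1)\sigma/2$ of $\theta_y^*-\theta_x^*$.

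From any node, the walk takes a bad arc with probability at most
$$\frac{\gamma d(v)}{2d_S(v)}\le\frac\gamma{2\rho(G)} .$$
Hence it uses at most $r\gamma/(2\rho(G))$ bad arcs in expectation. Flow decomposition preserves this expectation.

In the definition of $\Delta_r$, the laws of $Q$ and $Q'$ are pointwise at most 16 times the corresponding decompositions. Lemma 3.3.3 gives $r<1.83\log n$. Therefore
$$\mathbb P[Q\text{ or }Q'\text{ contains a bad arc}]\le\frac{16r\gamma}{\rho(G)}\le\frac{16\cdot1.83}{59}<\frac12 .$$
The two paths have the same endpoint. So with probability greater than $1/2$, their length difference is within $(3^r-1)\sigma$ of $\theta^*_{x'}-\theta^*_x$. The median lies in the same interval. □

*Proof of Theorem 3.3.1.* By Hoeffding's inequality and a union bound, with probability at least $1-n^{-10}$ all truthful values satisfy $|y_{ij}-y_{ij}^*|\le\varepsilon_L$. Both numbers then lie in $[\frac1{4b},1-\frac1{4b}]$, where the derivative of $\log\frac y{1-y}$ is at most $16b/3$. With $\sigma=16b\varepsilon_L/3$, only corrupted edges can be bad.

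Since $\log n\ge1$, Lemma 3.1.2 gives $\rho(G)>0$ and
$$\rho(G)\ge\rho(G^*)-\gamma\ge(60\log n-1)\gamma\ge59\gamma\log n .$$
By Lemmas 3.3.3 and 3.3.4, the returned scores are within $n^2\sigma$ of $\theta_i^*-\theta_x^*$. Normalization at most doubles this error, and $2n^2\sigma\le11bn^2\varepsilon_L$. For $L=\infty$ take $\sigma=0$.

The layered graph has $O(\log n)$ layers of polynomial size, and its probabilities have polynomial bit length. Every label is a sum of at most $n^2$ numbers $z_{ij}$. Multiplying odds instead of adding their logarithms therefore gives an exact polynomial-time implementation on rational input. □

*Proof of Corollary 3.3.2.* The lemmas hold unchanged for multigraphs. Budgets and degrees both add over time, so the contaminated union is a contamination of $G^*$ at the same rate. By Hoeffding's inequality and the Lipschitz condition, with probability at least $1-n^{-10}$ every truthful value is within $\varepsilon_L$ of $y_{ij}^*(t)$. The preceding proof now applies. □

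**Acknowledgements.** The first assertion of Lemma 3.1.2 is [Oik22]: Remark 5.1.6. The principle that slow entropy growth forces random walks to couple is classical; see [KV83] and [Ben+15]. Here the walks are designed from cuts so that their entropy must grow.

# Chapter 4. Hardness of Recovery

We now show that the logarithmic loss is essentially necessary. The reduction passes through a colouring problem, for which we give two constructions.

## 4.1 Problem Setup

**Definition 4.1.1.** A *$\gamma$-instance* consists of a graph $G$ with $\gamma^*(G)\ge1/4$ and the exact win probabilities of some $\mathbf w^*\in\{1,2\}^n$, altered on at most $\gamma d(v)$ edges at each vertex $v$. An algorithm *tolerates* $\gamma(n)$ if, on every sufficiently large $\gamma(n)$-instance, it returns with probability at least $2/3$ a vector satisfying
$$\|\boldsymbol\pi-\boldsymbol\pi^*\|_2\le\tfrac1{20}\|\boldsymbol\pi^*\|_2.\tag{4.1}$$

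These instances have a known graph, no sampling noise, and no inserted or deleted edges. By Theorem 3.3.1, Algorithm 1 tolerates $1/(120\log n)$.

## 4.2 Main Result

**Theorem 4.2.1.** *Suppose that a randomized polynomial-time algorithm tolerates $\gamma(n)$.*

1. *If $\gamma(n)$ is a positive constant, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If $\gamma(n)=(\log n)^{-1+\varepsilon}$ for some $\varepsilon\in(0,1)$, then $\mathsf{NP}\subseteq\mathsf{RTIME}(2^{\mathrm{polylog}\,N})$.*
3. *If $\gamma(n)=(\log\log n)^{11}/\log n$, then $\mathsf{NP}\subseteq\bigcap_{\delta>0}\mathsf{RTIME}(2^{N^\delta})$.*

**Remark 4.2.2.** The theorem also applies to algorithms that receive polynomially many comparisons per edge, since these can be sampled from the reported probabilities.

## 4.3 Majority Systems

**Definition 4.3.1.** A *majority system* is a finite set of nodes, two of which are named $\bot$ and $\top$, together with a list of rules $(X;X_1,\dots,X_m)$. The node $X$ is the *head* of the rule. The nodes $X_j$, which may repeat, are its *entries*.

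A $\{0,1\}$-colouring $f$ of the nodes is *stable* if, in every rule, more than half of the entries have the colour of the head. The system is *rigid* if every stable colouring with $f(\bot)=f(\top)$ is constant.

**Definition 4.3.2.** A system with designated nodes $Y_1,\dots,Y_N\notin\{\bot,\top\}$ is said to *$k$-encode* $\alpha\in\{0,1\}^N$ if it is rigid and has a colouring $g$ such that:

- $g(\bot)=0$, $g(\top)=1$ and $g(Y_i)=\alpha_i$ for all $i$;
- in every rule, at most a $1/k$ fraction of the entries differ in colour from the head.

Rigidity will give identifiability, and $g$ will give the true weights.

**Lemma 4.3.3.** *Suppose a system of size $s$ $k$-encodes $\alpha$. Given the system, an index $i$, and any $n$ exceeding a fixed polynomial in $s$ and $k$, one can construct a $(1/k)$-instance on $n$ vertices in time $\mathrm{poly}(n)$. The bit $\alpha_i$ can be read from any estimate satisfying (4.1).*

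*Proof.* **The graph.** List every entry of every rule twice, so that all rule lengths are even. For each node $X\ne\top$ create a clique $C_X$, and set $C_\top=C_\bot$.

For each rule $(X;X_1,\dots,X_m)$ create vertices $v_0,\dots,v_m$, called *ports*, each with $m$ edges. The $l$-th edge of $v_j$ is *addressed* to $X_l$ if $l\le j$, and to $X$ otherwise. An edge addressed to a node ends in that node's clique.

Make the cliques large enough that each has at least $k$ vertices and each clique vertex receives at most one port edge. Enlarge $C_\bot$ and $C_{Y_i}$ so that the graph has $n$ vertices and each of these two cliques has at least $n/3$.

**The data.** On an edge addressed to $\top$, report that the port wins with probability $2/3$. On every other edge report $1/2$.

Give weight $2^{g(X)}$ to the vertices of $C_X$ for $X\ne\top$. Give weight $2^{g(X)}$ to the ports of every rule with head $X$. Clique edges are then truthful. A port edge addressed to $X'$, in a rule with head $X$, is truthful exactly when $g(X')=g(X)$. So a port has at most $m/k$ false edges. A clique vertex has at most one, and in that case its degree is at least $k$.

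**The threshold.** Suppose a two-colouring of the vertices gives every vertex fewer than half of its edges across. We show that it is constant.

If a clique $C$ were split, a vertex on its smaller side would have at least $|C|/2$ crossing edges and degree at most $|C|$. So all cliques are monochromatic. Their colours define a colouring $f$ of the nodes with $f(\bot)=f(\top)$.

In a rule with head $X$, the port $v_0$ has colour $f(X)$. Every port agrees with at least $m/2+1$ of its neighbours. The lists of neighbour colours of $v_j$ and $v_{j+1}$ differ in at most one position, so these ports have the same colour. Thus all ports of the rule have colour $f(X)$.

The condition at $v_m$ now says that $f$ is stable. By rigidity $f$ is constant, and so is the vertex colouring. Hence $\rho(G)\ge1/2$.

**Reading the bit.** Let $a$ be the value of $\boldsymbol\pi^*$ on $C_\bot$. Then $\|\boldsymbol\pi^*\|_2\le2a\sqrt n$. By (4.1) and Cauchy-Schwarz, the average of $\boldsymbol\pi$ over either large clique has error at most $\sqrt3a/10<0.18a$. So the ratio of the averages over $C_{Y_i}$ and $C_\bot$ exceeds $3/2$ exactly when $\alpha_i=1$. □

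## 4.4 A System of Polynomial Size

**Proposition 4.4.1.** *Fix $k\ge2$. From a 3CNF formula $\varphi$ one can construct a majority system in polynomial time. If $\varphi$ has exactly one satisfying assignment $\alpha$, the system $k$-encodes $\alpha$.*

*Proof.* Take $J=J(k)\ge2$ from Theorem 2.2.1. For each set $W$ of at most $4J$ variables, let $\Lambda_W$ be the set of assignments to $W$ that satisfy all clauses inside $W$.

The nodes are the pairs $(W,A)$ with $A\subseteq\Lambda_W$. Set $\bot=(\emptyset,\emptyset)$, $\top=(\emptyset,\Lambda_\emptyset)$ and $Y_i=(\{i\},\{a\in\Lambda_{\{i\}}:a_i=1\})$. There are two kinds of rules.

- For $W'\subseteq W$, the head $(W',A')$ has the single entry $(W,\{a\in\Lambda_W:a|_{W'}\in A'\})$.
- For distinct $a_1,\dots,a_k\in\Lambda_W$, the head $(W,A)$ has the $k$ entries $(W,A\triangle\{a_j\})$.

The colouring $g(W,A)=\mathbb 1[\alpha|_W\in A]$ meets the requirements of Definition 4.3.2. It remains to prove rigidity.

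Let $f$ be stable with $f(\bot)=f(\top)$. View $f_W=f(W,\cdot)$ as a Boolean function with coordinates indexed by $\Lambda_W$. By the second kind of rule it has fewer than $k$ sensitive coordinates at each input. Its set $R_W$ of relevant coordinates therefore has size at most $J$.

The first kind of rule gives $f_W(\emptyset)=f_W(\Lambda_W)=f(\bot)$. It also gives an *extension property*: for $W'\subseteq W$, each member of $R_{W'}$ is the restriction of a member of $R_W$.

Suppose $f$ is not constant. Then some $f_W$ is not constant. Greedily choose $U\subseteq W$ with $|U|<J$ on which the members of $R_W$ have distinct restrictions. Every input pattern on $R_W$ then comes from a subset of $\Lambda_U$, so $f_U$ is not constant. Since $f_U(\emptyset)=f_U(\Lambda_U)$, we have $|R_U|\ge2$.

Whenever adding at most three variables to $U$ increases $|R_U|$, add them. This happens at most $J-2$ times, so all sets considered have size at most $4J$. At the end, for every set $T$ of at most three variables, each $a\in R_U$ has exactly one extension $a^T\in R_{U\cup T}$.

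Assign to each variable $i$ its value in $a^{\{i\}}$. By the extension property, $a^T$ extends $a^{\{i\}}$ whenever $i\in T$. The resulting assignment therefore extends $a$ and satisfies every clause. Two members of $R_U$ give two satisfying assignments, a contradiction. □

## 4.5 A System of Nearly Optimal Size

The previous system grows very quickly with $k$. To approach the rate $1/\log n$, the logarithm of the size must be nearly linear in $k$.

**Proposition 4.5.1.** *Let $\varphi$ be a 3CNF formula with $N$ variables, and let $2\le k\le N$. A majority system can be constructed in time $\exp(O(k\log^{10}N))$. If $\varphi$ has exactly one satisfying assignment $\alpha$, the system $k$-encodes $\alpha$.*

We use the following encoding, proved in Appendix A.

**Lemma 4.5.2.** *There are parameters $u=\Theta(\log N)$, $\kappa=2u$, $q=O(u^2)$ and $\eta=\Omega(u^{-3})$ with the following property. Let $\mathbb F$ be a prime field of size at least a sufficiently large constant times $\kappa$. Put $\Sigma=\mathbb F^{u+2}$, and call a map $Z:\mathbb F^u\to\Sigma$ a table.*

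*For each $p_0\in\mathbb F^u$ there is an explicit list $\mathcal T(p_0)$ of $|\mathbb F|^{2u+1}$ tests. Each test reads a tuple of $q$ table entries and runs in time $\mathrm{poly}(N,|\mathbb F|)$. If $\alpha$ is the only satisfying assignment of $\varphi$, there is a table $P^*$ such that:*

1. *the coordinates of $P^*$ are polynomials of total degree at most $\kappa$, and $P^*$ passes all tests;*
2. *$\alpha_i$ is the first coordinate of $P^*(e_i)$, for explicit points $e_i$;*
3. *every table with $Z(p_0)\ne P^*(p_0)$ fails at least an $\eta$ fraction of $\mathcal T(p_0)$.*

### 4.5.1 The construction

**Parameters.** A *literal* $(p,v)$ is the statement $Z(p)=v$. Let $\Omega$ be the family of sets of fewer than $k$ literals, so that $|\Omega|\le|\mathbb F|^{(2u+2)k}$. Define
$$J=2k|\Omega|,\qquad s=\min\{j:(1+\eta)^j>J\},\qquad\ell=qs,\qquad D=\kappa\ell .$$
Then $D=O(ku^7\log|\mathbb F|)$. Choose $|\mathbb F|$ to be a prime between $C(ku)^8$ and $2C(ku)^8$, where $C$ is a large constant. This ensures
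$$|\mathbb F|\ge4kD.\tag{4.2}$$
Identify $\mathbb F$ with $\{0,\dots,|\mathbb F|-1\}$, and order vectors lexicographically.

**Atoms.** A *curve* is a polynomial map $c:\mathbb F\to\mathbb F^u$ of degree at most $\ell$. We identify $a\in\Sigma^{D+1}$ with the polynomial map $a:\mathbb F\to\Sigma$ of degree at most $D$ that takes these values at $0,\dots,D$.

An *atom* $(c,I)$ consists of a curve and an interval $I\subseteq\Sigma^{D+1}$. It is the statement
$$(Z(c(0)),\dots,Z(c(D)))\in I .$$
All atoms with an empty interval are identified and written $\emptyset$.

For a tuple $W$ of at most $\ell+1$ points, any statement $Z(W)=a$ can be written as an atom. Pass a curve through $W$ at the parameters $0,1,\dots$, and take the interval of vectors with prefix $a$.

**Nodes.** A node is a triple $(B,A,A')$, where $B$ is a set of at most $k$ literals and $A,A'$ are atoms. It stands for the disjunction of all these statements. Let $\bot=(\emptyset,\emptyset,\emptyset)$, and let $\top=(\emptyset,(c,\Sigma^{D+1}),\emptyset)$ for a fixed curve $c$. Let $Y_i$ consist of one atom stating that the first coordinate of $Z(e_i)$ is $1$.

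**Rules.** An assignment of values to a set of points is *admissible* if it passes every test whose points all lie in that set. There are four kinds of rules.

- **(R1)** If nodes $X,X'$ have the same truth value under every admissible assignment to the points they mention, include $(X;X')$.
- **(R2)** If $|B|=k$, the head $(B,A,A')$ has the entries $(B\setminus\{\lambda\},A,A')$, for $\lambda\in B$.
- **(R3)** If $|B|<k$, then for each point $p$ and distinct $v_1,\dots,v_k\in\Sigma$, the head $(B,\emptyset,\emptyset)$ has the $k$ entries $(B\cup\{(p,v_j)\},\emptyset,\emptyset)$.
- **(R4)** If $|B|<k$, $I\ne\emptyset$ and $a=\min I$, the head $(B,(c,I),A')$ has the entries
$$\big(B\cup\{(c(t),a(t))\},\ (c,I\setminus\{a\}),\ A'\big),\qquad t\in\mathbb F .$$

Rule (R4) replaces a claim about a whole curve by a claim about one of its points.

### 4.5.2 Stable colourings

Assume that $\varphi$ has exactly one satisfying assignment, and fix a stable colouring $f$. By (R1), logically equivalent nodes have the same colour.

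Call an atom $A$ *active* if $f(B,\emptyset,A)\ne f(B,\emptyset,\emptyset)$ for some $B\in\Omega$. This depends only on the statement that $A$ expresses. We will show that there are few active answers on each curve, whereas one false active literal would force there to be many.

**Lemma 4.5.3.** *For each node $(B,A,A')$ there is $B'\in\Omega$ with*
$$f(B,A,A')=f(B',\emptyset,A'),\qquad f(B,A,\emptyset)=f(B',\emptyset,\emptyset).$$
*In particular, if $f(B,A,A')\ne f(B,A,\emptyset)$, then $A'$ is active.*

*Proof.* We move the nodes $(B,A,A')$ and $(B,A,\emptyset)$ together. If $|B|=k$, apply (R2) to both. If $|B|<k$ and $A\ne\emptyset$, apply (R4) to both.

In either case the two rules have the same index set, and in each rule more than half of the indices preserve the colour. So one index preserves both colours, and we move to the corresponding entries. Each use of (R4) shortens the interval of $A$, and (R2) is never used twice in a row. The process ends with $A=\emptyset$ and $|B|<k$. □

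**Lemma 4.5.4.** *If $(c,I)$ is active and $I$ is partitioned into intervals $I_1<\dots<I_r$, then some $(c,I_j)$ is active.*

*Proof.* Let $B$ witness the activity. Put $A_j=(c,I_1\cup\dots\cup I_j)$ and $A_0=\emptyset$. For some $j$ we have $f(B,\emptyset,A_j)\ne f(B,\emptyset,A_{j-1})$. By (R1), this says that
$$f(B,A_{j-1},(c,I_j))\ne f(B,A_{j-1},\emptyset).$$
Now apply Lemma 4.5.3. □

**Lemma 4.5.5.** *For every curve $c$, fewer than $J$ atoms of the form $(c,\{a\})$ are active.*

*Proof.* It suffices to show that a fixed $B\in\Omega$ witnesses fewer than $2k$ of them. For $t\in\mathbb F$ let
$$U_t=\{v\in\Sigma:f(B\cup\{(c(t),v)\},\emptyset,\emptyset)\ne f(B,\emptyset,\emptyset)\}.$$
By (R3), $|U_t|<k/2$.

If $B$ witnesses $(c,\{a\})$, then (R1) and (R4) give $a(t)\in U_t$ for more than half of all $t$. Distinct polynomials $a$ agree on at most $D$ parameters. So, given $2k$ such polynomials, the union of the sets $\{(t,a(t)):a(t)\in U_t\}$ would have size greater than
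$$k|\mathbb F|-2k^2D\ge k|\mathbb F|/2,$$
by inclusion-exclusion and (4.2). This contradicts $\sum_t|U_t|<k|\mathbb F|/2$. □

**Lemma 4.5.6.** *If $v\ne P^*(p_0)$, the statement $Z(p_0)=v$ is not active.*

*Proof.* For a tuple $W$ of at most $\ell+1$ points, let $R(W)$ be the set of vectors $a$ for which $Z(W)=a$ is active. These sets have four properties.

- **(a)** Reordering $W$ merely reorders the vectors in $R(W)$, by (R1).
- **(b)** Each $a\in R(W)$ is consistent on repeated points and is admissible. Otherwise its atom is false under all admissible assignments, and (R1) makes it inactive.
- **(c)** If points are appended to $W$ within the length limit, each member of $R(W)$ has an active extension. This is Lemma 4.5.4 on a curve through the longer tuple.
- **(d)** $|R(W)|<J$. On a curve through $W$, the members of $R(W)$ give disjoint active intervals. Each contains an active singleton by Lemma 4.5.4, so Lemma 4.5.5 applies.

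Suppose that $v\in R(p_0)$. Draw independent tests $\tau_1,\dots,\tau_s$ from $\mathcal T(p_0)$. Let $W_j$ consist of $p_0$ followed by the points of $\tau_1,\dots,\tau_j$. Its length is $1+qj\le\ell+1$. Let $R_j$ be the set of members of $R(W_j)$ that begin with $v$. Thus $|R_0|=1$.

Fix $j<s$, the tuple $W_j$, and $a\in R_j$. Using (c), choose for every point $p$ a value $Z_a(p)$ such that
$$(a,Z_a(p))\in R(W_j,p).$$
This defines a table that does not depend on $\tau_{j+1}$. By (b), $Z_a(p_0)=v$. Hence $Z_a$ fails $\tau_{j+1}$ with probability at least $\eta$.

Suppose $a$ has only one extension $a'\in R_{j+1}$. For each point $p$ of $\tau_{j+1}$, properties (a) and (c) extend $(a,Z_a(p))$ to a member of $R_{j+1}$, which must be $a'$. So $Z_a$ agrees with $a'$ on all points of the test, and it passes the test by (b).

Thus $a$ always has an extension, and it has at least two with probability at least $\eta$. Summing over $a$ and iterating gives
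$$\mathbb E|R_s|\ge(1+\eta)^s>J,$$
which contradicts (d). □

*Proof of Proposition 4.5.1.* **Size.** The number of nodes is
$$\exp(O(uD\log|\mathbb F|))=\exp(O(ku^8\log^2|\mathbb F|))=\exp(O(k\log^{10}N)).$$
The same bound holds for the time needed to list the rules. In particular, two nodes mention at most $2k+4(D+1)$ points, so (R1) can be checked by enumerating all assignments and all tests.

**The colouring $g$.** Let $g(X)$ be the truth value of $X$ at $Z=P^*$. It has the required values on $\bot$, $\top$ and the nodes $Y_i$. It satisfies (R1) exactly, because $P^*$ passes all tests. In (R2) and (R3), at most one of the $k$ entries differs from the head.

In (R4), the polynomial $P^*\circ c$ has degree at most $D$. If it equals $a$, the head and all entries are true. Otherwise entry $t$ can differ from the head only if $P^*(c(t))=a(t)$. This holds for at most $D\le|\mathbb F|/k$ values of $t$.

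**Rigidity.** Let $f$ be stable. Apply Lemma 4.5.3, exchange the two atoms by (R1), and apply the lemma again. This shows that every node has the colour of some $(B,\emptyset,\emptyset)$ with $B\in\Omega$.

Suppose first that all literals of $B$ are false at $P^*$. By Lemma 4.5.6 they are inactive. Removing them one at a time preserves the colour, which is therefore $f(\bot)$.

Suppose instead that $B$ contains a true literal $(p,v^*)$. For $v\in\Sigma$, let $A_{<v}$, $A_{=v}$ and $A_{\le v}$ be atoms stating the corresponding conditions on $Z(p)$. Then
$$f(B,\emptyset,A_{\le v})=f(B,A_{<v},A_{=v})=f(B,A_{<v},\emptyset)=f(B,\emptyset,A_{<v}).$$
The outer equalities follow from (R1). For $v\ne v^*$, the middle equality follows from Lemmas 4.5.3 and 4.5.6. For $v=v^*$ it follows from (R1), since $B$ already contains that literal. Running through all $v$ turns $(B,\emptyset,\emptyset)$ into a tautology without changing its colour. So this colour is $f(\top)$.

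Every node therefore has colour $f(\bot)$ or $f(\top)$, which proves rigidity. □

## 4.6 Proof of the Main Result

*Proof of Theorem 4.2.1.* By Theorem 2.2.3, it suffices to find the satisfying assignment $\alpha$ of a uniquely satisfiable formula with $N$ variables. We stop the assumed algorithm if it exceeds its time bound, and we verify every candidate assignment. The resulting errors are therefore one-sided.

Construct a system that $k$-encodes $\alpha$. For each $i$, run the algorithm $O(\log N)$ times on the instance from Lemma 4.3.3, and take the majority value of the bit. If $1/k\le\gamma(n)$, this finds $\alpha$ with probability at least $2/3$ in time $\mathrm{poly}(N,n)$.

For part 1, use Proposition 4.4.1 with a constant $k\ge1/\gamma$. Then $n=\mathrm{poly}(N)$.

For parts 2 and 3, use Proposition 4.5.1 and choose $n$ with $\log n=\Theta(k\log^{10}N)$. In part 2 take $k=\lceil(\log N)^{11/\varepsilon}\rceil$. For large $N$ we have $\log n\le k^{1+\varepsilon}$, and so $(\log n)^{1-\varepsilon}\le k$. The running time is quasi-polynomial.

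In part 3 take $k=\lceil N^\delta\rceil$ for any fixed $\delta\in(0,1)$. Then $\log\log n\ge\delta\log N$, so $\log n/(\log\log n)^{11}\le k$ for large $N$. The running time is $\exp(O(N^\delta\log^{10}N))$. Since $\delta$ is arbitrary, it absorbs the polynomial growth in the preliminary reductions. □

**Acknowledgements.** Identifying $\bot$ with $\top$ is analogous to the passage from unique shortest vectors to bounded distance decoding in [LM09]. Low-degree encodings of uniquely satisfiable formulas are used for lattices in [HS25]. Section 4.4 draws on the junta method for promise constraint satisfaction ([AGH17], [BK22]). Lemma 4.5.5 is a Johnson-type counting argument.

# Chapter 5. Conclusion

## 5.1 Summary

With a per-item corruption budget, identifiability on any connected graph is governed by $\gamma^*(G)$, up to rounding. Polynomial-time recovery is always possible within a factor $O(\log n)$ of this threshold. Unless $\mathsf{NP}$ has randomized quasi-polynomial-time algorithms, the factor cannot be reduced to $(\log n)^{1-\varepsilon}$, even on graphs whose threshold is at least $1/4$.

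## 5.2 Future Work

- Does hardness hold at rate $C/\log n$, assuming only $\mathsf{NP}\ne\mathsf{RP}$?
- We have not optimized the factor $n^2$ in Theorem 3.3.1. What is the best error that an efficient algorithm can achieve on a given graph?
- Which natural graph classes allow efficient recovery all the way to $\gamma^*(G)$?

# Appendix A. Technical Tools

## A.1 An encoding with a unique valid table

We prove Lemma 4.5.2. The ingredients are standard: arithmetization and self-correction as in [Bab+91], and the degree reduction of [She92]. We give the details because every entry of the table, including the auxiliary ones, must be determined by the satisfying assignment.

*Proof of Lemma 4.5.2.* Add variables forced to be zero, so that the variables are indexed by $\{0,1\}^m$. Put $u=3m+3$, and write a point of $\mathbb F^u$ as $\xi=(x_1,x_2,x_3,\beta_1,\beta_2,\beta_3)$ with $x_j\in\mathbb F^m$.

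A Boolean point $\xi$ represents the clause "variable $x_j$ equals $\beta_j$ for some $j$". Add the clauses $(x,x,x,0,1,1)$ for all variables $x$; over $\mathbb F$ these force Boolean values. Let $\chi$ be the multilinear extension of the indicator of the clause set.

Write $\xi^{i\to a}$ for $\xi$ with its $i$-th coordinate replaced by $a$, and define
$$(\mathcal L_iQ)(\xi)=(1-\xi_i)Q(\xi^{i\to0})+\xi_iQ(\xi^{i\to1}).$$
For a table $P=(V,Q_0,\dots,Q_u)$ consider the identities
$$\begin{aligned}
&V=\mathcal L_iV\quad(i\le m),\qquad V(\xi)=V(\xi^{i\to0})\quad(i>m),\\
&Q_0(\xi)=\chi(\xi)\prod_{j=1}^3\big(V(x_j,0)-\beta_j\big),\\
&Q_i=\mathcal L_iQ_{i-1}\quad(1\le i\le u),\qquad Q_u=0 .
\end{aligned}\tag{A.1}$$

The first line makes $V$ the multilinear extension of an $\mathbb F$-valued assignment. This determines $Q_0,\dots,Q_u$, and $Q_u$ is the multilinear extension of $Q_0$ from the Boolean cube. So $Q_u=0$ exactly when the assignment satisfies every clause.

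Hence (A.1) has exactly one solution $P^*$. The operators $\mathcal L_i$ do not increase total degree, so $P^*$ has degree at most $u+3m\le\kappa$. Property 2 holds with $e_x=(x,0)$.

**The tests.** The list $\mathcal T(p_0)$ is indexed by $(\xi,h,t)\in\mathbb F^u\times\mathbb F^u\times\mathbb F$. For a point $p$, let $\overline Z_p:\mathbb F\to\Sigma$ be the polynomial of degree at most $\kappa$ that takes the value $Z(p+jh)$ at $j=1,\dots,\kappa+1$. The test checks that:

- **(i)** $Z(\xi+th)=\overline Z_\xi(t)$;
- **(ii)** $Z(p_0)=\overline Z_{p_0}(0)$;
- **(iii)** the identities (A.1) hold at $\xi$ when every value $P(p)$ is replaced by $\overline Z_p(0)$.

At most $2u+5$ points $p$ are involved. After padding, the test reads $q=(2u+5)(\kappa+2)$ entries. The table $P^*$ passes every test, which proves property 1.

**Property 3.** Set $\eta=1/(8q(u+2))$. Suppose that $Z(p_0)\ne P^*(p_0)$ and that $Z$ fails less than an $\eta$ fraction of the tests.

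Apply Theorem 2.2.2 to each coordinate, using (i). We obtain a table $P$ of degree at most $\kappa$ that differs from $Z$ on at most a fraction $2\eta(u+2)=1/(4q)$ of the points. Each interpolation point $p+jh$ is uniformly distributed. So with probability at least $3/4$, all values $\overline Z_p(0)$ used by the test equal $P(p)$.

If $P=P^*$, check (ii) fails with probability at least $3/4$. If $P\ne P^*$, then $P$ violates one of the identities (A.1). That identity has degree at most $4\kappa$ in $\xi$. By the Schwartz-Zippel lemma it fails for at least $3/4$ of all $\xi$, provided $|\mathbb F|\ge16\kappa$. Check (iii) then fails with probability at least $1/2$. Both cases contradict the assumption on $Z$. □
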